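# A sparse Positivstellensatz without compactness for polynomial systems of bounded treedepth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study certificates of infeasibility for large sparse systems of polynomial inequalities. Suppose that the sparsity graph has treedepth at most $t$. We prove that the system is infeasible if and only if $-1$ is a sum of fractions $a/(1+b)$, each formed in the preordering, and in the variables, of at most $2^{(t+1)(t+2)/2}$ constraints. No compactness or regularity is assumed. For fixed treedepth and degree, the certificate has size polynomial in the number of constraints, whatever the coefficients are. The exponent is not explicit. Conversely, no class of graphs of unbounded treedepth admits such certificates with boundedly many constraints per fraction. In the setting of Benders decomposition with $k$ linking variables, $k+1$ blocks per fraction suffice for compact blocks, and $(k+1)(k+2)/2$ suffice in general. Examples show that the denominators are necessary and that the analogous representation of an additive objective has no uniform degree bound.

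**Keywords** Polynomial optimization · Positivstellensatz · Sparsity · Treedepth · Benders decomposition

## 1 Introduction

Decomposition methods rest on duality theorems that break a global statement into local ones. In linear programming the Farkas lemma does this: an infeasible system is refuted by adding up inequalities, each valid for one subproblem.

Consider the polynomial system

$$g(x)\ge 0\quad\text{for all } g\in G_1\cup\dots\cup G_N, \tag{1}$$

where each *block* $G_s$ is a short list of polynomials in a few of the variables. An equality counts as two inequalities. If (1) is infeasible, Stengle's Positivstellensatz [16] gives an identity that proves it. This identity may involve all variables and all products of constraints. The bound of Lombardi et al. [13] on its degree is a tower of five exponentials.

Kleniati et al. [10] extended the generalized Benders decomposition [6] to polynomial optimization. Their feasibility constraints come from Stengle's theorem and their optimality constraints from Putinar's. To reach large problems, they proposed replacing both by sparse analogs, with the variables partitioned according to the sparsity pattern.

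Putinar's theorem has such an analog, due to Lasserre [12] and Grimm et al. [7], which supports the relaxations of Waki et al. [17]. It requires compact blocks, and its degree bounds grow as the margin of positivity shrinks [11]. On unbounded sets, Mai et al. [14] use denominators and perturb the polynomial to be represented. Huang et al. [8] homogenize, add variables and work under assumptions at infinity. Stengle's theorem, by contrast, needs no assumption, and its degree can be bounded independently of the coefficients.

In this work we determine when these two properties are compatible with sparsity. We look for identities

$$-1=\sum_{|J|\le r}\frac{a_J}{1+b_J}, \tag{2}$$

where $a_J$ and $b_J$ lie in the preordering of the blocks indexed by $J$ and involve only their variables. At a feasible point every term would be nonnegative, so (2) proves infeasibility. We call $r$ the *width*. Note that (1) can be infeasible while all its proper subsystems are feasible.

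The answer depends on the *sparsity graph*, which joins two variables when they occur in a common constraint. Its *treedepth* is at most $t$ if the variables can be arranged in a rooted forest with at most $t$ levels, so that every edge joins a node to one of its ancestors [15]. Bounded treedepth thus means that a bounded number of nested partitioning steps separates the system completely.

**Contribution** Theorem 2 shows that bounded treedepth gives certificates of bounded width, which have polynomial size when the degree is also fixed. Corollary 1 shows that bounded treedepth is necessary for bounded width. Theorem 3 treats two-stage systems with $k$ linking variables. For compact blocks of bounded size it gives polynomial size at width $k+1$, the number that Helly's theorem gives for convex blocks. This width is optimal up to a factor of two among degree bounds that are independent of the coefficients. To our knowledge, these results are new even for compact systems.

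Several ingredients are classical. We use elimination through pairs of polynomials [3], local consistency [5], the separation of real places by bounded rational functions [4], and the counting of orderings over a valuation [1].

Section 2 collects the tools. Section 3 states the theorems and proves them by means of a partitioning procedure. Section 4 gives examples that delimit them, and Sect. 5 concludes.

**Notation** For a finite list $G$ of polynomials, the *preordering* $\mathscr P(G)$ consists of the sums of terms $q^2\prod_{g\in I}g$ with $I\subseteq G$. We write $\mathscr P_D(G)$ when every term has degree at most $D$. By $\mathscr F(G)$ we denote the rational functions $a/(1+b)$ with $a,b\in\mathscr P(G)$ and $1+b\ne0$. Such a fraction has degree at most $D$ if $a,b\in\mathscr P_D(G)$.

## 2 Infeasibility certificates: relevant theory

We refer to [2] for real closed fields and the Tarski–Seidenberg theorem.

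**Theorem 1** (Stengle's Positivstellensatz with degree bound [13,16]) *Let $G$ consist of $m$ polynomials of degree at most $d$ in $n$ variables. If $G\ge0$ has no real solution, then $-1\in\mathscr P_D(G)$ for some $D$ that depends only on $m,n,d$.*

We apply this theorem only to systems of bounded size. The resulting certificates are merged by the usual case-by-case rule, see [13, Sect. 2.1.3]:

$$-1\in\mathscr P_D(G,B)\ \text{ and }\ -1\in\mathscr P_{D'}(G,-B)\quad\Longrightarrow\quad -1\in\mathscr P_{D+D'}(G). \tag{3}$$

Indeed, $1+a=-bB$ and $1+a'=b'B$ give $(1+a)(1+a')+bb'B^2=0$.

**Lemma 1** (Case splitting) *For all $n,d$ there is a constant $C$ with the following property. Let $G$ and $P=(P_i)$ be lists of at most $M\ge2$ polynomials of degree at most $d$ in $n$ variables. There is a set $\Sigma$ of at most $M^C$ vectors of signs $\sigma_i=\pm1$ such that:*

1. *for each $\sigma\in\Sigma$, the system $G\ge0$, $\sigma_iP_i\ge0$ is feasible;*
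2. *for every polynomial $F$ and every $D\ge1$, if $-1\in\mathscr P_D(G,\sigma P,F)$ for all $\sigma\in\Sigma$, then $-1\in\mathscr P_{M^CD}(G,F)$.*

*In particular, $-1\in\mathscr P_{M^C}(G)$ if $G\ge0$ is infeasible.*

*Proof* Regard polynomials of degree at most $d$ as linear forms on $\mathbb R^\ell$, $\ell=\binom{n+d}{d}$, evaluated at the vector $\mu(x)$ of monomials. Let $\mathcal A$ consist of $G$, $P$ and the coordinate forms. Call a half-line from the origin a *ray* if it spans an intersection of hyperplanes of $\mathcal A$. Let $\mathcal B$ consist of $\mathcal A$ and one defining form for each hyperplane spanned by rays. Then $|\mathcal B|\le M^{O(1)}$.

Start from the cone $\{G\ge0\}\subseteq\mathbb R^\ell$. Whenever some $B\in\mathcal B$ takes both signs on a current cone, split that cone by $B\ge0$ and $-B\ge0$. Relative interior points of different final cones have different sign vectors on $\mathcal B$. Hence there are $M^{O(1)}$ final cones.

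Let $\Pi$ be a final cone, and let $H$ consist of $G$ and the splitting inequalities that led to it. Each form in $\mathcal A$ has a weak sign on $\Pi$, which we take to be positive for members of $G$. These signs define a pointed cone $\Pi'\supseteq\Pi$ generated by rays. By Carathéodory's theorem, a relative interior point of $\Pi$ lies in a cone $\Delta\subseteq\Pi'$ spanned by linearly independent rays.

Complete these rays to a basis with coordinate rays. This shows that $\Delta$ is defined by at most $2\ell$ inequalities $\pm B\ge0$ with $B\in\mathcal B$. None of these forms changes sign on $\Pi$, so $\Pi\subseteq\Delta$. By the Farkas lemma, the forms defining $\Pi'$ and $\Delta$ are nonnegative combinations of $H$.

If $\mu(x)\in\Pi'$ for some $x$, put the chosen signs of $P$ into $\Sigma$. Under the hypothesis of item 2, substitution gives $-1\in\mathscr P_{D+dM}(H,F)$. Otherwise the inequalities defining $\Delta$ form an infeasible polynomial system of bounded size. Theorem 1 and substitution then give $-1\in\mathscr P_{O(1)}(H)$. Undoing the splits by (3) adds up the degrees over all final cones. □

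Let $R_0\subseteq R$ be real closed fields. We use the Łojasiewicz inequality in the following form [2, Proposition 2.6.2 and Theorem 2.6.6]. If $f\in R_0[x]$ has zero set $Z\subseteq R^n$, there are an integer $e\ge1$ and $u\in R_0[x]$ such that

$$\min\{1,\operatorname{dist}(x,Z)\}^e\le u(x)\,|f(x)|,\qquad x\in R^n. \tag{4}$$

Call $\xi\in R$ *finite* if $|\xi|$ is bounded by an integer, and a *unit* if it is finite and not infinitesimal. Let $v$ be the valuation of $R$ that has these units. The next facts are standard parts of the Abhyankar inequality and the Baer–Krull theorem [1,2].

**Lemma 2** *Let $R_0\subseteq E\subseteq R$ be a field of transcendence degree $e$ over $R_0$, and let $\Gamma=v(E^*)$. Then $|\Gamma/2\Gamma|\le2^e$. For every homomorphism $\chi:\Gamma\to\{\pm1\}$, the map $\xi\mapsto\chi(v(\xi))\operatorname{sgn}\xi$ is the sign function of an ordering of $E$.*

*Proof* Any $\xi_0,\dots,\xi_e\in E^*$ satisfy a polynomial relation over $R_0$, in which two terms have the same value. Thus $\sum b_jv(\xi_j)\in v(R_0^*)$ for some nonzero integer vector $b$. The group $v(R_0^*)$ is divisible and $\Gamma$ is torsion-free, so we may halve $b$ until it has an odd entry. The $v(\xi_j)$ are therefore dependent modulo $2\Gamma$.

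The new sign is multiplicative. Take two elements of new sign $+1$. If their values differ, their sum has the value and sign of the dominant one. If their values agree, so do their old signs, and there is no cancellation. In both cases the sum has new sign $+1$. □

## 3 Partitioning procedure for sparse certificates

Consider (1) with $N\ge2$ blocks. Each block has at most $m$ polynomials of degree at most $d$ and involves at most $n$ variables. We also distinguish a set $y$ of $k\ge0$ *linking variables*.

For $J\subseteq\{1,\dots,N\}$, let $G_J=\bigcup_{s\in J}G_s$, and let $x_J$ consist of $y$ and the variables of $G_J$. Put

$$\mathscr K_J=\{x_J\mid G_J(x_J)\ge0\},\qquad \mathscr F_J=\mathscr F(G_J),$$

where $\mathscr F_J$ is formed in the variables $x_J$. A *certificate of width $r$ and degree $D$* is an identity (2) whose $J$th term lies in $\mathscr F_J$ and has degree at most $D$.

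**Theorem 2** (Sparse Positivstellensatz) *For all $t,d$ there is a constant $C$ with the following property. Consider $N\ge2$ inequalities of degree at most $d$ whose sparsity graph has treedepth at most $t$. Regard each inequality as a block, and let $y$ be empty. The system is infeasible if and only if it has a certificate of width $r=2^{(t+1)(t+2)/2}$ and degree $N^C$.*

**Theorem 3** (Two-stage systems) *For all $k,n,m,d$ there is a constant $C$ with the following property. Suppose that different blocks share only the linking variables. The system is infeasible if and only if it has a certificate of width $r=(k+1)(k+2)/2$ and degree $N^C$. If every $\mathscr K_{\{s\}}$ is compact, the same holds with $r=k+1$.*

A certificate has at most $(N+1)^r$ terms. Each term involves boundedly many sums of squares in boundedly many variables. It follows that the whole certificate is described by polynomially many real numbers.

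*Remark 1* Let $f^*$ be the minimum of a worst-case objective $\max_s f_s(x_{\{s\}})$ over a two-stage system with compact blocks. Then $\gamma<f^*$ exactly when adding $\gamma-f_s\ge0$ to each block makes the system infeasible. Theorem 3 certifies all these bounds at one degree, however close $\gamma$ is to $f^*$.

We fix the parameters of either theorem, together with a positive integer $c$ that is chosen in Sect. 3.3. A quantity is *polynomial* if it is at most $N^C$ for a constant $C$ depending only on these data.

### 3.1 Derivation of the local weights

Take an integer polynomial $Q(X_1,\dots,X_c,T)$ whose degree and coefficients are at most $c$ in absolute value. Substitute coefficients of (1) for $X_1,\dots,X_c$. Let $H_c$ be the set of real roots of all nonzero polynomials in $T$ obtained in this way. It has polynomial cardinality.

A *test* for $J$ is a function

$$\frac{fh}{1+f^2+h^2}\qquad\text{or}\qquad\frac{h^2}{1+f^2+h^2}, \tag{5}$$

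where $f,h\in\mathbb R[x_J]$ have degree at most $c$ and coefficients in $H_c$. Tests take values in $[-1,1]$. For $|J|\le r$, their number is at most a polynomial quantity $M$.

Let $J\subset J'$. We call $p\in\mathscr K_J$ and $p'\in\mathscr K_{J'}$ *close* if $|\tau(p)-\tau(p')|\le1/c$ for every test $\tau$ for $J$.

Suppose that $G\ge0$ is feasible, and write $u\preceq u'$ when $u'-u\in\mathscr F(G)$. The set $\mathscr F(G)$ is closed under sums and products. Moreover, $\gamma\preceq u$ with a constant $\gamma>0$ implies $0\preceq1/u\preceq1/\gamma$. Under sums and products, degrees at most add, and inversion does not increase them. Below we nest these operations to bounded depth, with polynomially many operands each time, so the degrees remain polynomial.

**Lemma 3** (Local weights) *Suppose that $\mathscr K_J\ne\emptyset$ whenever $|J|\le r$. For each such $J$ there is a polynomially long list $X_J$ of points of $\mathscr K_J$ with the following property. For every integer $\lambda\ge1$ there are functions $\phi_p\in\mathscr F_J$, $p\in X_J$, such that*

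$$\sum_{p\in X_J}\phi_p=1. \tag{6}$$

*If $J\subset J'$ and the points $p\in X_J$, $p'\in X_{J'}$ are not close, then*

$$4^{1-\lambda}(M+1)^2-\phi_p\phi_{p'}\in\mathscr F_{J'}. \tag{7}$$

*All degrees are polynomial in $N$ and $\lambda$.*

*Proof* Put $\beta=1/(4c)$. Write each test as $\tau=A_\tau/B_\tau$, as in (5). Apply Lemma 1 to $G_J$ and the polynomials $A_\tau-j\beta B_\tau$, $|j|\le4c+1$. For each $\sigma\in\Sigma$, choose a point $p$ that satisfies the corresponding system. These points form $X_J$, which is nonempty because $-1\notin\mathscr P(G_J)$. Define

$$\theta_{\tau,p}=\frac{\tau-\tau(p)}{\beta},\qquad \Psi_p=\sum_\tau\theta_{\tau,p}^{2\lambda},\qquad w_p=\frac1{1+\Psi_p},\qquad W=\sum_{p\in X_J}w_p .$$

We claim that $W-\gamma\in\mathscr F_J$ for $\gamma=1/(2M+2)$. Write $W=A/B$, where $B-1$ is a sum of squares, and put $F=\gamma B-A$.

Fix $\sigma$ and its point $p$, and work in $\mathscr F(G_J,\sigma P)$. For each $\tau$, the sign chosen for the lowest threshold is positive, and that for the highest is negative. Hence $j\beta\preceq\tau\preceq(j+1)\beta$ for some $j$, and $\tau(p)$ lies in the same interval. It follows that $0\preceq1\pm\theta_{\tau,p}$, so $\theta_{\tau,p}^{2\lambda}\preceq1$ and $\Psi_p\preceq M$. Since $w_p-2\gamma=2\gamma(M-\Psi_p)w_p$, we obtain $W-2\gamma=a/(1+b)$ with $a,b\in\mathscr P(G_J,\sigma P)$. Clearing denominators gives

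$$\gamma B(1+b)+F(1+b)+aB=0 .$$

Thus $-1\in\mathscr P(G_J,\sigma P,F)$, with polynomial degree.

Lemma 1 now gives $1+a'+b'F=0$, with $a',b'\in\mathscr P(G_J)$ of polynomial degree. Therefore

$$W-\gamma=-\frac FB=\frac{b'F^2}{B(1+a')}\in\mathscr F_J,$$

which is the claim. Set $\phi_p=w_p/W$. Then (6) holds, and $0\preceq\phi_p\preceq w_p/\gamma$.

Suppose that $|\tau(p)-\tau(p')|>4\beta$ for some test $\tau$ for $J$. It is also a test for $J'$. The expression $\theta_{\tau,p}^{2\lambda}+\theta_{\tau,p'}^{2\lambda}-4^\lambda$ is a nonnegative univariate polynomial in $\tau$, hence a sum of squares. So $4^\lambda\preceq(1+\Psi_p)(1+\Psi_{p'})$ and $w_pw_{p'}\preceq4^{-\lambda}$. This proves (7). □

### 3.2 Algorithm

The procedure compares the points of the lists $X_J$ through their tests only.

**Algorithm 1** Partitioning procedure for sparse certificates

**Step 1** If $\mathscr K_J=\emptyset$ for some $|J|\le r$, return the certificate $-1\in\mathscr P(G_J)$ of Lemma 1 and stop. Otherwise form the lists $X_J$.

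**Step 2** Declare all points of $X_J$ *alive* when $|J|=r$. Treat the smaller sets $J$ in order of decreasing size. Declare $p\in X_J$ alive if, for every block $s\notin J$, it is close to an alive point of $X_{J\cup\{s\}}$. Otherwise record a block $s(p)$ for which this fails.

**Step 3** If some point of $X_\emptyset$ is alive, report "feasible" and stop.

**Step 4** Start from the identity $1=\sum_{p\in X_\emptyset}\phi_p$.

**Step 4.1** Call a product $\phi_{p_0}\cdots\phi_{p_j}$ *finished* if $j\ge1$ and $p_{j-1},p_j$ are not close. Multiply each unfinished product, with $p_j\in X_J$, by the identity (6) for $J\cup\{s(p_j)\}$, and expand. Repeat until all products are finished.

**Step 4.2** If the result is $1=\Phi_1+\dots+\Phi_L$, return

$$-1=\sum_{i=1}^L\Big(\frac1L-2\Phi_i\Big). \tag{8}$$

**Theorem 4** *For a suitable $\lambda=O(\log N)$, Algorithm 1 either stops at Step 3 or returns a certificate of width $r$ and polynomial degree.*

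*Proof* Step 1 is covered by Lemma 1. In Step 4, the last point of an unfinished product is not alive. For $j=0$ this follows from Step 3. For $j\ge1$ it follows from the choice of $s(p_{j-1})$. Hence $j<r$ and $s(p_j)$ is defined. Step 4.1 therefore ends after at most $r$ rounds, and $L$ is polynomial and independent of $\lambda$.

Consider a finished product $\Phi_i$ whose last point lies in $X_J$, and work in $\mathscr F_J$. By (6), every factor satisfies $0\preceq\phi_p\preceq1$. By (7), $\Phi_i\preceq4^{1-\lambda}(M+1)^2$. Choose $\lambda$ so that this constant is at most $1/(2L)$. The $i$th term of (8) then lies in $\mathscr F_J$. Collecting the terms with equal $J$ gives (2). □

### 3.3 Theoretical convergence

Theorems 2 and 3 follow from Theorem 4 and the next result.

**Theorem 5** *In each setting of Theorems 2 and 3 there is an integer $c$, depending only on the parameters, for which Algorithm 1 never reports "feasible" on an infeasible system.*

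The idea is that the tests determine a point up to a few signs. Each new block is chosen to exclude the current point, and the signs soon run out.

*Proof* Suppose that for every $c$ some infeasible system has an alive point in $X_\emptyset$.

**Passing to the limit** Take the ultraproduct of these systems along a nonprincipal ultrafilter. Numbers, blocks and points are now sequences indexed by $c$, identified when they agree for almost all $c$. The numbers form a real closed field $R$, and first-order statements true for almost all $c$ remain true. There may be infinitely many blocks, but each is still a list of at most $m$ polynomials of degree at most $d$.

Let $R_0$ consist of the elements of $R$ that are algebraic over the field generated by the coefficients of all blocks. It is real closed, and each of its elements lies in $H_c$ for almost all $c$.

Start from $J_0=\emptyset$ and an alive point $p_0$. By Step 2 we may add $r$ new blocks one at a time, $J_{i+1}=J_i\cup\{s_{i+1}\}$, choosing $s_{i+1}$ after seeing $p_i$. We obtain points $p_i\in\mathscr K_{J_i}$ over $R$ such that

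$$\tau(p_j)-\tau(p_i)\ \text{is infinitesimal}\qquad(i\le j) \tag{9}$$

for every $\tau$ of the form (5) with $f,h\in R_0[x_{J_i}]$.

**Removing negligible quantities** Fix $i$. Call $\xi\in R$ *negligible* if $|\xi\,u(p_i)|\le1$ for all $u\in R_0[x_{J_i}]$. Negligible numbers are infinitesimal. They are closed under sums, products, roots and multiplication by any $u(p_i)$.

The polynomials over $R_0$ with negligible value at $p_i$ form an ideal. Let $f$ be the sum of the squares of finitely many generators. By (4), there is a zero $z_i$ of $f$ at negligible distance from $p_i$. Taylor's formula shows that $h(z_i)-h(p_i)$ is negligible for all $h\in R_0[x_{J_i}]$. The denominators in (5) are at least one, so (9) also holds for the points $z_i$.

If $h(p_i)$ is negligible, then $h(z_i)=0$. Otherwise $|(uh)(p_i)|\ge2$ for some $u$. In that case $h(z_i)$ has the sign of $h(p_i)$, and $|(uh)(z_i)|\ge1$. Consequently $z_i\in\mathscr K_{J_i}$, and

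$$h(z_i)\ne0\quad\Longrightarrow\quad|(uh)(z_i)|\ge1\ \text{ for some }u\in R_0[x_{J_i}]. \tag{10}$$

We deduce the following property.

**(P)** *Let $i\le j$ and $f,h\in R_0[x_{J_i}]$, with $h(z_i)\ne0$. Then $h(z_j)\ne0$. If $f/h$ is a unit at $z_i$, it is a unit of the same sign at $z_j$.*

Indeed, let $f/h$ be finite at $z_i$; for the first assertion take $f=0$. By (10), after multiplying $f$ and $h$ by a common factor, we may assume $|h(z_i)|\ge1$. The second function in (5) is then a unit at $z_i$, and hence at $z_j$. The quotient of the two functions in (5) is $f/h$. Its values at $z_i$ and $z_j$ therefore differ infinitesimally, which proves (P).

For a subset $Y$ of the variables $x_{J_i}$, consider the prime ideal of polynomials in $R_0[Y]$ that vanish at $z_i$. By (P), it can only shrink as $i$ grows. Thus the transcendence degree of $R_0(z_i|_Y)$ over $R_0$ is nondecreasing. While it is constant, so is the ideal, and we identify the corresponding fields.

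**Two-stage systems** The system is infeasible, so some block has no solution with $y=z_i|_y$. This block is not in $J_i$. Take it as $s_{i+1}$.

Put $E_i=R_0(z_i|_y)$, and let $e_i\le k$ be its transcendence degree. Let $\Gamma_i$ be the value group of $R_0(z_i)$. Let $V_i$ be the quotient of $\Gamma_i/2\Gamma_i$ by the classes of all nonzero $g(z_i)$, $g\in G_{J_i}$. Denote the kernel of $E_i^*\to V_i$ by $U_i$, and let $2^{\rho_i}$ be its index. By Lemma 2, $0\le\rho_i\le e_i$. We claim that

$$e_{i+1}=e_i\quad\Longrightarrow\quad\rho_{i+1}<\rho_i. \tag{11}$$

Identify $E_i$ with $E_{i+1}$, and let $\xi\in U_i$. Then $\xi g\eta^2$ is a unit at $z_i$, where $g$ is a product of constraints positive at $z_i$ and $\eta$ is a quotient of polynomials not vanishing there. By (P), it is a unit of the same sign at $z_{i+1}$, and $g(z_{i+1})>0$. Hence $\xi\in U_{i+1}$, and $\xi$ has the same sign at both points.

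Suppose that $U_{i+1}=U_i$. Then

$$\chi(\xi)=\operatorname{sgn}\xi(z_i)\cdot\operatorname{sgn}\xi(z_{i+1})$$

is a character of the subspace $E_{i+1}^*/U_{i+1}$ of the $\mathbb F_2$-vector space $V_{i+1}$. Extend it to $V_{i+1}$, and use it as in Lemma 2 to change the ordering of $R_0(z_{i+1})$.

In the new ordering, $z_{i+1}$ still satisfies block $s_{i+1}$, because $\chi$ is trivial on the values of the constraints. However, every polynomial in $R_0[y]$ now has the sign that it has at $z_i$. By Tarski–Seidenberg, these signs decide whether the block has a solution over the given $y$, in every real closed extension of $R_0$. So the block has a solution with $y=z_i|_y$, contrary to its choice. This proves (11).

The $r+1$ pairs $(e_i,\rho_i)$ are therefore distinct. Only $(k+1)(k+2)/2$ pairs are possible, which is the desired contradiction in the general case.

Now let the blocks be compact. By Tarski–Seidenberg, the coordinates of $z_{i+1}$ are bounded by an element of $R_0$. At $z_{i+1}$, the factor $u$ in (10) may therefore be taken constant. If $h\in R_0[y]$ and $h(z_{i+1})\ne0$, the function $(uh)^2/(1+(uh)^2)$ is at least $1/2$ at $z_{i+1}$. By (9), $h(z_i)\ne0$. So $e_i$ is constant, and (11) gives $k\ge\rho_0>\dots>\rho_{k+1}\ge0$. This is impossible.

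**Systems of bounded treedepth** Place a common root above the forest. Attach each inequality as a leaf below the deepest of its variables, or below the root if it is constant.

Say that a node *rejects* given values of the variables above it if they cannot be extended so as to satisfy the inequalities in its subtree. An inequality rejects the values at which it fails. A variable rejects $z$ if, for each value $\xi$ of that variable, some child rejects $(z,\xi)$. Since the system is infeasible, some child of the root rejects the empty tuple.

The *type* of a point is the collection of signs that the polynomials over $R_0$ take there. We first show that rejection depends only on the type.

In the original real systems, suppose that membership in a set of points $(z,\xi)$ is determined by the signs of a finite family of polynomials. For fixed $z$, the sign vectors attained as $\xi$ varies are determined by the sign tables of all *pairs* in the family. Such a table lists the roots of the pair in order, with both signs at and between them, and these tables fix how all roots interlace. By Tarski–Seidenberg, each table is determined by the signs of fixed integer polynomials in the coefficients of the pair with respect to $\xi$.

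Apply this at most $t$ times, from the leaves upward. Rejection is then determined by the signs of polynomials of bounded degree. Their coefficients are values, at coefficients of (1), of integer polynomials from a finite list that depends only on $t$ and $d$. A sequence of such polynomials is a polynomial over $R_0$. Hence, in the ultraproduct, two points of the same type are rejected by the same nodes.

At each time $i=0,\dots,r$ we walk down from the root. At a node $\nu$, let $Y_\nu$ be the variables on the path down to and including $\nu$. The walk maintains that $Y_\nu\subseteq x_{J_i}$ and that some child rejects $z_i|_{Y_\nu}$. Move to such a child, choosing the same one whenever the same type recurs at $\nu$.

If this child is a variable in $x_{J_i}$, then one of its own children rejects the corresponding part of $z_i$, and the walk continues. Otherwise the walk ends, in one of two ways:

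- The child is an inequality violated by $z_i$, and so is not in $J_i$. Take it as $s_{i+1}$.
- The child is a variable outside $x_{J_i}$. Take as $s_{i+1}$ any inequality in which it occurs.

At time $r$ no block is added. An end node belongs to the subsystem at all later times, so the $r+1$ walks end at distinct nodes.

Finally we count the visited nodes. Let $|Y_\nu|=e$, and consider the times at which $R_0(z_i|_{Y_\nu})$ has a given transcendence degree $e'\le e$. By (P), the signs at any of these times differ from those at the first by a character that is trivial on units. Lemma 2 leaves at most $2^{e'}$ possibilities. Thus at most $2^{e+1}-1$ types occur at $\nu$, and at most that many of its children are visited. The number of visited nodes other than the root is at most

$$\sum_{j=1}^{t+1}\prod_{e=0}^{j-1}(2^{e+1}-1)\le\sum_{j=1}^{t+1}2^{j(j+1)/2-1}<r .$$

This contradiction completes the proof. □

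## 4 Limiting examples

The first example bounds the width from below. It uses a leading-term argument of the kind found in Jacobi and Prestel [9].

**Example 1** (Paths) For $\varepsilon>0$, consider the infeasible system $g_0,\dots,g_n\ge0$, where

$$g_0=x_1-\varepsilon,\qquad g_i=x_ix_{i+1}-\varepsilon^2\quad(1\le i<n),\qquad g_n=-x_n-\varepsilon. \tag{12}$$

Add the inequalities $1-x_i^2\ge0$. We claim that, for every $D$ and all sufficiently small $\varepsilon$, any certificate of degree $D$ has a term whose subsystem contains at least $(n+1)/2$ of the $g_i$.

Otherwise, by Tarski–Seidenberg, a certificate without such a term exists over the field of real Puiseux series in $\varepsilon$. Give $\varepsilon$ weight $1$ and $x_i$ weight $\omega_i\in(0,1)$, with $1,\omega_1,\dots,\omega_n$ rationally independent. Every nonzero rational function then has a unique lowest term.

The lowest terms of the $g_i$ are $x_1$, $x_ix_{i+1}$ and $-x_n$. They form a basis of the group of signed monomials modulo squares and positive scalars, and their product represents $-1$. Thus each nonzero rational function has a *label* $I\subseteq\{0,\dots,n\}$, which records its lowest term in this basis. Squares and $1-x_i^2$ have the empty label. Products and quotients take symmetric differences of labels. Lowest terms can cancel only if two labels are complementary.

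No two sets of fewer than $(n+1)/2$ elements are complementary. Hence the labels of each nonzero $a_J$, of $1+b_J$ and of their quotient involve only the $g_i$ in $G_J$. For the same reason, no cancellation of lowest terms occurs in $1+\sum_J a_J/(1+b_J)$. This sum is therefore nonzero, a contradiction.

Without the box inequalities, rescaling $x$ changes $\varepsilon$ and preserves degrees. The system (12) alone therefore has no certificate of width less than $(n+1)/2$, of any degree.

A path on $2^t-1$ vertices has treedepth $t$, so the width in Theorem 2 must be at least $2^{t-1}$. For $n=2k+1$, take the even variables as linking variables and form one block for each odd variable, with its box inequalities and those of $y$. Each block is compact and contains two of the $g_i$. The width in Theorem 3 must therefore be at least $(k+1)/2$.

**Corollary 1** *For a class $\mathcal G$ of graphs, the following are equivalent.*

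1. *The graphs in $\mathcal G$ have bounded treedepth.*
2. *For some $r$, every infeasible system whose sparsity graph is a subgraph of a member of $\mathcal G$ has a certificate with at most $r$ constraints per term.*
3. *The same holds for systems of degree at most two.*

*Proof* Theorem 2 shows that item 1 implies item 2, which implies item 3. A depth-first search forest shows that a graph without a path on $n$ vertices has treedepth less than $n$. If item 1 fails, the members of $\mathcal G$ therefore contain arbitrarily long paths, and (12) contradicts item 3. □

**Example 2** (Denominators are necessary) Put $h_s(y)=(y-s)(y-s-1)$ for $s<N$, and $h_N(y)=(y-1)(N-y)$. The system

$$x_s^2h_s(y)-1\ge0,\qquad s=1,\dots,N,$$

has one linking variable. It is infeasible because the $h_s$ are never all positive. Any $N-1$ of them are positive on some open interval.

Suppose that $-1$ is a sum of terms $q^2\prod_{s\in I}(x_s^2h_s-1)$, each of which omits at least one variable $x_s$. Move $-1$ to the other side and take the parts of highest degree in $x$. This gives a nonempty vanishing sum of nonzero terms $\hat q^2\prod_{s\in I}x_s^2h_s$.

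Choose one of these terms and a variable $x_{s_0}$ that it omits. Set $x_{s_0}=0$, and restrict $y$ to an interval on which all other $h_s$ are positive. Every term is then nonnegative, and the chosen one is not identically zero, a contradiction. Thus width $N$ is needed without denominators, whereas Theorem 3 gives width $3$ with them.

**Example 3** (Additive objectives) Let block $s$ be

$$x_s^2=x_s,\qquad x_s\big(1-9(y-s)^2\big)\ge0,\qquad 0\le y\le N+1 .$$

At most one $x_s$ equals one, so $f=1-\sum_sx_s$ has minimum zero. Suppose that, for a fixed $D$ and arbitrarily small $\varepsilon>0$,

$$f+\varepsilon=\sum_{|J|<N}u_J,\qquad u_J\in\mathscr F_J\ \text{ of degree at most }D .$$

Given $J$, choose $s\notin J$ and evaluate at the feasible points with $x_s=1$. This gives $0\le u_J(y,0)\le\varepsilon$ for $|y-s|\le1/3$. Normalize the denominator of $u_J(y,0)$ to have unit coefficient norm. Along a sequence $\varepsilon\to0$, its numerator tends to zero and its denominator to a nonzero polynomial. At a point $y$ where none of these limit denominators vanishes, $\sum_Ju_J(y,0)\to0$. But this sum equals $1+\varepsilon$. Hence no such $D$ exists.

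## 5 Conclusions and future plans

Stengle's Positivstellensatz has a sparse analog of the form (2) with bounded width exactly for graph classes of bounded treedepth. It needs no compactness, and for fixed treedepth and degree its size is polynomial and independent of the coefficients. This supplies sparse certificates for the feasibility part of the program proposed in [10]. Example 3 shows that the direct analog for additive objectives has no uniform degree bound.

Several questions remain. The exponent $C$ comes from a compactness argument, and we have no estimate for it. The denominators depend on the instance, so the search for (2) is a semidefinite program only after they are fixed. We claim no bound on the bit size of the coefficients. Finally, the optimal width lies between $2^{t-1}$ and $2^{(t+1)(t+2)/2}$ for treedepth $t$, and between $(k+1)/2$ and $k+1$ in the compact case of Theorem 3. Its exact value is open.
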